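\documentclass[12pt]{amsart}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{hypothesis}{Hypothesis}

\def\d{{\rm d}}
\def\e{{\rm e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\numberwithin{equation}{section}

\begin{document}

\title[The leverage of optimal bond portfolios]{The leverage of optimal bond
portfolios in time-homogeneous HJM factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the consumption-investment problem of Peszat and Zawisza, a portfolio of
rolling bonds is a signed measure on the set of maturities. We ask how small
the total variation (leverage) of the optimal measure can be when the number
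$n$ of factors is large. We consider a finite horizon, power utility with
exponent in $(0,1)$, and time-homogeneous models whose Lipschitz and
ellipticity constants do not depend on $n$. The initial drift, the initial
short rate and the divergence of the diffusion matrix are $O(\sqrt n)$, and
the market price of risk is a constant unit vector. In every such model, for
most directions of this vector and most times and scenarios, the leverage is
at least $\exp((\pi-o(1))\sqrt n)$. An explicit model shows that the constant
$\pi$ is sharp. Moreover, for most directions, an investor whose leverage is
limited to $\exp(\theta\pi\sqrt n)$, $0<\theta\le1$, obtains asymptotically at
most the complete market value for the market price of risk multiplied by
$\theta$. The same model attains this bound.
\end{abstract}

\maketitle

\section{Introduction}

In the Merton problem with $n$ stocks, volatility matrix $\sigma$ and market
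price of risk $\lambda$, an investor with utility $z^\alpha/\alpha$ holds the
fractions $(1-\alpha)^{-1}(\sigma^\top)^{-1}\lambda$ of the capital. If
$\sigma^{-1}$ and $\lambda$ are bounded, then the long and short positions add
up to $O(\sqrt n)$ times the capital.

Peszat and Zawisza \cite{PZ} have solved the corresponding problem for a bond
market driven by an $n$-dimensional diffusion $Y$. The traded instruments are
the rolling bonds of Rutkowski \cite{Rut}, with times to maturity
$x\in[0,T^*]$ and volatilities $s(x,Y(t))\in\R^n$. A portfolio is a signed
measure $\psi$ of mass one. Their main theorem says that it is optimal to
choose $\psi$ so that
\begin{equation}\label{E11}
\int_0^{T^*}s(x,y)\,\psi(\d x)=\widehat A_\lambda(t,y),\qquad y=Y(t),
\end{equation}
where the vector $\widehat A_\lambda$ is obtained from a linear PDE.
Solvability of \eqref{E11} is one of their hypotheses, and no bound is given
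for the \emph{leverage} $\|\psi\|_{\Var}$. Since there is a continuum of bonds
and the coefficients may be nonlinear, one might hope for a moderate bound, at
least in well chosen models.

In the present paper we show that there are no such models among the
time-homogeneous ones with dimension-free bounds on the coefficients
(Hypotheses \ref{H1} and \ref{H2}). Let the horizon be finite, let
$\alpha\in(0,1)$, and let $\lambda$ be a constant unit vector with a uniformly
distributed direction. Then at a random time, with probability tending to one,
every solution of \eqref{E11} satisfies
\[
\|\psi\|_{\Var}\ge \e^{(\pi-o(1))\sqrt n}.
\]
We construct a model in which the constant $\pi$ is attained. We also find
what a smaller leverage $K$ can achieve. For most $\lambda$, it gives access
asymptotically to at most the fraction $(\log K)^2/(\pi^2n)$ of the squared
Sharpe ratio, and this is again sharp.

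\bigskip
Let us compare these results with earlier work. With infinitely many factors
the volatility operator of a bond market is compact, and this obstructs exact
replication, see Ekeland and Taflin \cite{ET} and Taflin \cite{Taf}. Optimal
portfolios in such markets are also studied by Ringer and Tehranchi \cite{RT}.
Very large long and short positions have been found in estimated affine
models, for instance by Sangvinatsos and Wachter \cite{SW}. We know of no
earlier lower bound for the leverage in terms of the number of factors.

The closest mathematical results come from control theory. Grubi\v si\'c and
Kressner \cite{GK}, Opmeer \cite{Opm} and Stillfjord \cite{Sti} have proved
that the singular values of Gramians of analytic semigroups are at most
$M\e^{-\eta\sqrt k}$. There $M$ and $\eta$ depend on the semigroup. Our
semigroup changes with $n$, and only $k\le n$ is of interest, so this
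dependence is the main issue. For example, the $n$-dimensional heat semigroup
on bounded functions has norm $(\cos\phi)^{-n/2}$ on the ray of argument
$\phi$, which is far larger than $\e^{\pi\sqrt n}$. We deal with this by using
two mollifications of the law of the factor. An $L^2$ estimate for the first
handles very short maturities and produces the constant $\pi$. An $L^p$
estimate for the second, with $p=\sqrt n$, shows that all other maturities
contribute only $o(n)$ dimensions.

Several tools are borrowed. The interpolation nodes, and with them the number
$\pi$, come from rational approximation, see Newman \cite{New} and Ganelius
\cite{Gan}. The mollification lemma uses the one-step Euler method of Fournier
and Printems \cite{FP}. Analyticity on $L^p$ in a sector of angle of order
$p^{-1/2}$ is classical, see Liskevich and Perelmuter \cite{LP}. Our example
is built by the potential approach of Rogers \cite{Rog}.

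\bigskip
Section \ref{S2} describes the market, and Section \ref{S3} contains the main
results. The bounds valid in all models are proved in Sections \ref{S4} and
\ref{S5}, and the extremal example is given in Section \ref{S6}. In Section
\ref{S7} we use affine models to discuss the assumptions. An elementary
estimate for products is proved in Appendix \ref{App}.

\section{HJM factor model and controlled process}\label{S2}

We fix $\alpha\in(0,1)$, $\gamma,a\ge0$, $b,T,T^*>0$ and $\Lambda\ge1$, and we
write $q=1/(1-\alpha)$. The letter $C$ denotes positive constants which depend
only on these numbers and may change from line to line. Throughout, $n$ is
larger than such a constant. We write $D$ for the gradient in $y$.

Under the martingale measure $\PP^*$ the factor solves
\begin{equation}\label{E21}
\d Y(t)=B(Y(t))\d t+\Sigma(Y(t))\d W^*(t),\qquad Y(0)=0,
\end{equation}
where $W^*$ is an $n$-dimensional Wiener process. The short rate is
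$\varphi(Y(t))$. Let $Q=\Sigma\Sigma^\top$, and let
$L_0=\frac12\operatorname{Tr}(QD^2)+\langle B,D\rangle$.

\begin{hypothesis}\label{H1}
The mappings $B\colon\R^n\to\R^n$, $\Sigma\colon\R^n\to\R^{n\times n}$ and
$\varphi\colon\R^n\to\R$ are $\Lambda$-Lipschitz, with the Hilbert--Schmidt
norm used for $\Sigma$. Moreover, $\Lambda^{-1}I\le Q\le\Lambda I$.
\end{hypothesis}

\begin{hypothesis}\label{H2}
The numbers $\|B(0)\|$, $|\varphi(0)|$ and
$\operatorname{ess\,sup}\|\operatorname{div}Q\|$ are at most $\Lambda\sqrt n$.
Here $(\operatorname{div}Q)_i=\sum_j\partial_jQ_{ij}$.
\end{hypothesis}

Every time-homogeneous model with square $\Sigma$ which satisfies Hypotheses
1(ii) and 2 of \cite{PZ} satisfies ours for some $\Lambda$. Note that
$\sqrt n$ is the length of a vector with entries of order one. If $\Sigma$ is
constant or diagonal, then the bound on $\operatorname{div}Q$ follows from
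Hypothesis \ref{H1} after enlarging $\Lambda$.

Let $Y^y$ be the solution of \eqref{E21} started from $y$, and set
\[
I^y_x=\int_0^x\varphi(Y^y(u))\d u,\quad F(x,y)=\E^*\e^{-I_x^y},\quad
s(x,y)=\Sigma(y)^\top D\log F(x,y).
\]
The bond price $F$ is a classical solution of $\partial_xF=L_0F-\varphi F$,
$F(0,\cdot)=1$. For a signed measure $\psi$ on $[0,T^*]$ let
$A(\psi)(y)=\int s(x,y)\psi(\d x)$. Since $s(0,y)=0$, the measure $\delta_0$
is the bank account.

A strategy consists of a predictable family $\psi_t$ of signed measures of
mass one and a predictable consumption rate $c(t)\ge0$. The capital satisfies
\[
\frac{\d z(t)}{z(t)}=[\varphi(Y(t))-c(t)]\d t
+\langle A(\psi_t)(Y(t)),\d W^*(t)\rangle,\qquad z(0)=1.
\]
A constant market price of risk $\lambda$ defines the real-world measure
$\d\PP^\lambda=\exp(\langle\lambda,W^*(T)\rangle-\|\lambda\|^2T/2)\d\PP^*$,
under which $W(t)=W^*(t)-\lambda t$ is a Wiener process. The reward is
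\[
J_\lambda(\psi,c)=\frac1\alpha\E^\lambda\Big[a\int_0^T\e^{-\gamma t}
(c(t)z(t))^\alpha\d t+b\e^{-\gamma T}z(T)^\alpha\Big].
\]

Let $g_\theta=q(\alpha\varphi+\frac12\alpha q\theta^2-\gamma)$. By
\cite[Theorem 4.1]{PZ} the equation
\begin{equation}\label{E22}
\partial_tG+L_0G+q\langle\Sigma\lambda,DG\rangle+g_{\|\lambda\|}G+a^q=0,
\qquad G(T,\cdot)=b^q,
\end{equation}
has a unique classical solution $G_\lambda$ of exponential growth, and it is
given by the Feynman--Kac formula. Set
\[
\widehat A_\lambda=q\lambda+\Sigma^\top D\log G_\lambda,\qquad
V_\lambda=\frac1\alpha G_\lambda(0,0)^{1-\alpha}.
\]
We call $V_\lambda$ the \emph{complete market value}. By the same theorem, if
$\widehat A_\lambda$ is bounded and \eqref{E11} has an admissible measurable
family of solutions, then this family is optimal and the optimal reward is
$V_\lambda$. (The factor $1/\alpha$ is taken from the proof given there.) We
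study the \emph{required leverage} and the \emph{constrained value},
\begin{align*}
K_\lambda(t,y)&=\inf\{\|\psi\|_{\Var}:\ \psi([0,T^*])=1,\
A(\psi)(y)=\widehat A_\lambda(t,y)\},\\
V^K_\lambda&=\sup\{J_\lambda(\psi,c):\ \|\psi_t\|_{\Var}\le K
\text{ for all }t\},
\end{align*}
where $\inf\emptyset=+\infty$ and $K\ge1$.

\section{Main results concerning leverage}\label{S3}

Let $\d\lambda$ be the uniform probability on the unit sphere of $\R^n$. A
change of the time unit reduces any other fixed length of $\lambda$ to this
case. Let $\mathbf P$ be the law of $(\lambda,t,\omega)$ when $\lambda$ and
$t\in[0,T]$ are independent and uniform, and $\omega$ is drawn from
$\PP^\lambda$. Let $\mathbf P^*$ be the product measure obtained by drawing
$\omega$ from $\PP^*$ instead. By the Schwarz inequality,
\begin{equation}\label{E31}
\mathbf P(\,\cdot\,)\le\e^{T/2}\,\mathbf P^*(\,\cdot\,)^{1/2}.
\end{equation}

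\begin{theorem}\label{T1}
$(i)$ In every model satisfying Hypotheses \ref{H1} and \ref{H2},
\[
\mathbf P\Big(\log K_\lambda(t,Y(t))\le\pi\sqrt n-Cn^{1/4}\log^2n\Big)
\le Cn^{-1/4}.
\]
$(ii)$ For every large $n$ there is a model satisfying these hypotheses, with
$\Sigma=I$ and smooth periodic $B$ and $\varphi$, such that
\[
\mathbf P\Big(\log K_\lambda(t,Y(t))\ge\pi\sqrt n+C\log n\Big)\le C/n.
\]
In this model $K_\lambda(t,y)\le n^C\e^{2\pi\sqrt n}$ for all $t$, $y$ and
$\|\lambda\|\le1$, and all hypotheses of \cite[Theorem 4.1]{PZ} hold.
\end{theorem}

\begin{theorem}\label{T2}
Let $\theta\in[0,1]$ and $K=\e^{\theta\pi\sqrt n}$.

$(i)$ In every model satisfying Hypotheses \ref{H1} and \ref{H2},
\[
\int\big(V^K_\lambda/V_{\theta\lambda}-1\big)^+\d\lambda\le Cn^{-1/4}\log^2n.
\]

$(ii)$ In the models of Theorem \ref{T1}$(ii)$, for every fixed $\theta>0$,
\[
\lim_{n\to\infty}\int\big|V^K_\lambda/V_{\theta\lambda}-1\big|\,\d\lambda=0.
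\]
\end{theorem}

Both lower bounds follow from an estimate which does not involve the investor.
The Kolmogorov widths of the volatility curve are
\[
d_k(y)=\min_{\dim E\le k}\ \max_{0\le x\le T^*}\operatorname{dist}(s(x,y),E),
\]
where $E$ runs over the linear subspaces of $\R^n$.

\begin{theorem}\label{T3}
There are integers $r_n\le Cn^{3/4}\log^2n$ such that in every model
satisfying Hypotheses \ref{H1} and \ref{H2}, for $1\le k\le n$ and
$t\in[1/n,T]$,
\[
\PP^*\Big(d_{k+r_n}(Y(t))>n^C\e^{-\pi\sqrt k}\Big)\le C/n.
\]
\end{theorem}

Subspaces and measures depending on $(t,y)$ will always be chosen measurably.
This is possible because they are selected from compact sets by closed
conditions.

\subsection{Some auxiliary results}
Let $\overline G_\theta$ solve \eqref{E22} with the term
$q\langle\Sigma\lambda,DG\rangle$ deleted and with $g_\theta$ in place of
$g_{\|\lambda\|}$. Set $h_\theta=\Sigma^\top D\log\overline G_\theta$. Neither
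function depends on $\lambda$. Let $m(\d u)=a^q\d u+b^q\delta_T(\d u)$.

\begin{lemma}\label{L1}
For $x\le T+T^*$, $\vartheta\in\R$ and $r\ge0$ we have
\begin{gather}
\|I_x^y-I_x^{y'}\|_{L^2(\PP^*)}\le Cx\|y-y'\|,\qquad
\E^*\e^{\vartheta(I_x^y-\E^*I_x^y)}\le\e^{C\vartheta^2},\label{E32}\\
\PP^*\Big(\sup_{u\le T+T^*}\|Y^y(u)\|>C(\sqrt n+\|y\|+r)\Big)\le2\e^{-r^2}.
\label{E33}
\end{gather}
Moreover $\|s(x,y)\|\le Cx$, and for $\|\lambda\|\le1$, $\theta\in[0,1]$,
\begin{equation}\label{E34}
C^{-1}\le G_\lambda/\overline G_\theta\le C,\qquad
\|\widehat A_\lambda\|+\|h_\theta\|\le C.
\end{equation}
\end{lemma}

\begin{proof}
The It\^o formula gives
$\E^*\|Y^y(u)-Y^{y'}(u)\|^2\le\e^{(2\Lambda+\Lambda^2)u}\|y-y'\|^2$, and the
first bound follows. Thus $\overline I(x,y)=\E^*I_x^y$ has gradient bounded by
$C$. The martingale $I_u^y+\overline I(x-u,Y^y(u))$, $u\le x$, therefore has
quadratic variation at most $C$, which gives the second bound. The process
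$(n+\|Y^y\|^2)^{1/2}$ has drift at most $C$ times itself and volatility at
most $\sqrt\Lambda$. The Gronwall lemma and the exponential martingale
inequality yield \eqref{E33}.

By the Feynman--Kac formula and the Girsanov theorem,
\[
G_\lambda(t,y)=\int_{[t,T]}\E^*\e^{q[\alpha I^y_{u-t}
+\langle\lambda,W^*(u-t)\rangle-(\gamma+\|\lambda\|^2/2)(u-t)]}\,m(\d u).
\]
By \eqref{E32} and the Jensen and H\"older inequalities, this is comparable to
$\int_{[t,T]}\e^{\alpha q\overline I(u-t,y)}m(\d u)$. Using also
$|\e^v-\e^{v'}|\le|v-v'|(\e^v+\e^{v'})$, we see that $\|DG_\lambda\|$ is at
most $C$ times the same integral. The function $\overline G_\theta$ has the
same representation with $\lambda=0$ and with $\gamma-\alpha q\theta^2/2$ in
place of $\gamma$. This proves \eqref{E34}. The same argument gives
$\|DF\|\le CxF$.
\end{proof}

\begin{lemma}\label{L2}
Let $\nu$ be the law of $Y(t)$ under $\PP^*$, where $t\in[1/n,T]$. Let
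$\kappa_M$ be the probability density proportional to $\e^{-M\|y\|}$. Then
$\|\nu-\nu*\kappa_{n^6}\|_{\Var}\le C/n$.
\end{lemma}

\begin{proof}
Let $M\ge n^6$ and $\varepsilon=M^{-4/3}$. Let $\nu'$ be the law of
\[
Y'=Y(t-\varepsilon)+\Sigma(Y(t-\varepsilon))(W^*(t)-W^*(t-\varepsilon)).
\]
By \eqref{E33} and the It\^o isometry,
$\E^*\|Y(t)-Y'\|\le C\sqrt n\,\varepsilon$. Translation by $h$ changes
$\kappa_M$ by at most $M\|h\|$ in total variation. It changes $\nu'$ by at
most $C\|h\|/\sqrt\varepsilon$, since $\nu'$ is a mixture of Gaussian laws
with covariance at least $\varepsilon I/\Lambda$. As
$\int\|h\|\kappa_M(h)\d h=n/M$, we get
\[
\|\nu*\kappa_M-\nu'\|_{\Var}\le CM\sqrt n\,\varepsilon
+\frac{Cn}{M\sqrt\varepsilon}\le CnM^{-1/3}.
\]
The same holds with $\kappa_{2M}$ and the same $\nu'$. Hence
$\|\nu*\kappa_M-\nu*\kappa_{2M}\|_{\Var}\le CnM^{-1/3}$. Sum over $M=2^jn^6$,
$j\ge0$, and note that $\nu*\kappa_M\to\nu$ weakly.
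\end{proof}

The next lemma says that the hedging demand hardly depends on the direction of
$\lambda$. In particular, it cannot cancel the myopic demand $q\lambda$ for
most directions.

\begin{lemma}\label{L3}
Let $\theta\in[0,1]$, $R=G_{\theta\lambda}/\overline G_\theta$ and
$Z=\Sigma^\top DR$. Then
\[
\int\Big[(R(0,0)-1)^2+\E^*\int_0^T\|Z(t,Y(t))\|^2\d t\Big]\d\lambda\le C/n.
\]
\end{lemma}

\begin{proof}
We have $R(T,\cdot)=1$ and
\[
(\partial_t+L_0)R=-\langle h_\theta+q\theta\lambda,Z\rangle
-q\theta\langle\lambda,h_\theta\rangle R+a^q(R-1)/\overline G_\theta.
\]
By \eqref{E34}, there is a constant $C_1$ such that
\[
(\partial_t+L_0)(R-1)^2\ge\tfrac12\|Z\|^2-C_1(R-1)^2
-C\langle\lambda,h_\theta\rangle^2.
\]
Apply the It\^o formula to $\e^{C_1t}(R(t,Y(t))-1)^2$. This process is bounded
and vanishes at $T$. After localization we find that the expression in square
brackets is at most $C\,\E^*\int_0^T\langle\lambda,h_\theta\rangle^2\d t$.
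Finally, $\int\langle\lambda,h\rangle^2\d\lambda=\|h\|^2/n$.
\end{proof}

\begin{remark}
By Lemma \ref{L3}, $V_{\theta\lambda}$ can be replaced in Theorem \ref{T2} by
$\overline G_\theta(0,0)^{1-\alpha}/\alpha$. Since
$\overline G_\theta\le\e^{C\theta^2}G_0$, an investor with leverage
$\e^{o(\sqrt n)}$ obtains at most $(1+o(1))V_0$ for most $\lambda$. This is
the value of a market with no risk premium. If $a=0$, then
$V_{\theta\lambda}/V_\lambda\to\exp(-\alpha q(1-\theta^2)T/2)$ in probability.
\end{remark}

\section{Proof of Theorem \ref{T3}}\label{S4}

Fix $t$ and $k$. In the notation of Lemma \ref{L2}, let
$\rho=\nu*\kappa_{n^6}$ and $\rho'=\nu*\kappa_{\sqrt n}$. The logarithm of
$\nu*\kappa_M$ is $M$-Lipschitz. Comparing the two kernels, we also get
\begin{equation}\label{E41}
\rho\le n^{6n}\rho'.
\end{equation}

\subsection{Truncation}
By \eqref{E33} there are constants $R_0$ and $R_1$ with the following
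properties. First, $\nu(\|y\|>R_0\sqrt n)\le\e^{-n}$. Secondly, for
$\|y\|\le2R_0\sqrt n$ the process $Y^y$ leaves the ball of radius $R_1\sqrt n$
before $T^*$ with probability at most $\e^{-n}$.

Let $\tilde B$ and $\tilde\varphi$ be the compositions of $B$ and $\varphi$
with the metric projection onto that ball. They are bounded by $C\sqrt n$, and
the model $(\tilde B,\Sigma,\tilde\varphi)$ satisfies our hypotheses. We mark
the objects associated with it by a tilde. For $\|y\|\le R_0\sqrt n$ and
$x\le T^*$,
\begin{equation}\label{E42}
F(x,y)\ge\e^{-C\sqrt n\,x},\qquad
\|DF(x,y)-D\tilde F(x,y)\|\le\e^{C\sqrt n-n/4}.
\end{equation}
The first bound is the Jensen inequality. For the second, the variable
$(\e^{-I^y_x}-\e^{-I_x^{y'}})-(\e^{-\tilde I_x^y}-\e^{-\tilde I_x^{y'}})$
vanishes unless $Y^y$ or $Y^{y'}$ leaves the ball. Apply \eqref{E32} and the
H\"older inequality with exponents $4,2,4$, and let $y'\to y$.

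\subsection{Complex maturities}
Let $M\ge\sqrt n$ and $\varrho=\nu*\kappa_M$. Let $\mathcal H$ be the
self-adjoint operator on the complex space $L^2(\varrho)$ associated with the
form
\[
\mathcal E(f)=\int\big(\tfrac12\|\Sigma^\top Df\|^2+|f|^2\big)\varrho\,\d y,
\qquad f\in W^{1,2}(\varrho).
\]
The operator $\tilde L_0-\tilde\varphi$ is realized as
$\mathcal L=-\mathcal H+\mathcal R$, where
\[
\mathcal Rf=\langle B',Df\rangle+(1-\tilde\varphi)f,\qquad
B'=\tilde B-\tfrac12\operatorname{div}Q-\tfrac12QD\log\varrho.
\]
We have $\|B'\|\le CM$, and so $\|\mathcal Rf\|^2\le CM^2\mathcal E(f)$. It
follows that
\begin{equation}\label{E43}
\mathcal E(f)\le2\|\mathcal Lf\|\|f\|+CM^2\|f\|^2
\end{equation}
on the domain of $\mathcal H$. It also follows that $\mathcal R$ has
$\mathcal H$-bound zero. Hence $\mathcal L$ generates a semigroup which is
holomorphic in $\operatorname{Re}\zeta>0$, see \cite[Section IX.2]{Kato}. For
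$f$ in the domain and $w(r)=\exp(r\e^{i\phi}\mathcal L)f$,
\[
\frac{\d}{\d r}\mathcal E(w)\le-2\cos\phi\,\|\mathcal Hw\|^2
+2\|\mathcal Rw\|\|\mathcal Hw\|\le\frac{CM^2}{\cos\phi}\mathcal E(w).
\]
By density, for all $f\in W^{1,2}(\varrho)$,
\begin{equation}\label{E44}
\mathcal E(\e^{\zeta\mathcal L}f)\le
\exp\big(CM^2|\zeta|^2/\operatorname{Re}\zeta\big)\,\mathcal E(f).
\end{equation}

The functions $\tilde F$ and $D\tilde F$ are bounded on $[0,T^*]\times\R^n$,
and $C_c^\infty$ is dense in $W^{1,2}(\varrho)$. So $\tilde F$ is the unique
variational solution of $\partial_x\tilde F=\mathcal L\tilde F$,
$\tilde F(0)=1$. It therefore has the $W^{1,2}(\varrho)$-valued holomorphic
extension
\begin{equation}\label{E45}
\tilde F(\zeta)=\e^{\zeta\mathcal L}1
=1-\int_0^\zeta\e^{\zeta'\mathcal L}\tilde\varphi\,\d\zeta'.
\end{equation}
The extensions for $\rho$ and $\rho'$ agree, by \eqref{E41} and the identity
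theorem.

\subsection{Maturities below $n^{-13}$}
Take $\varrho=\rho$ and $\delta=n^{-12}$. On the disc $|\zeta-\delta|<\delta$
we have $|\zeta|^2<2\delta\operatorname{Re}\zeta$. Since
$\mathcal E(\tilde\varphi)\le Cn$, formulae \eqref{E44} and \eqref{E45} give
$\|D\tilde F(\zeta)\|_{L^2(\rho)}\le C\sqrt n|\zeta|$ there. Expand
\begin{equation}\label{E46}
(1-w)^{-3/2+1/n}D\tilde F(\delta(1-w))=\sum_{j\ge0}f_jw^j,\qquad|w|<1,
\end{equation}
with $f_j\in L^2(\rho;\R^n)$. The means of $|1-w|^{-1+2/n}$ over the circles
$|w|=r<1$ are at most $Cn$. By the Parseval identity,
$\int\sum_j\|f_j\|^2\rho\,\d y\le Cn^2\delta^2\le1/n$. Thus
$\sum_j\|f_j(y)\|^2\le1$ outside a set of $\rho$-measure $1/n$. After removing
a null set, \eqref{E46} holds at each such $y$ for rational $w\in[0,1)$, and
by continuity for all $w\in[0,1)$. Fix such a $y$.

For $\tau\le\pi\sqrt k$ write
\[
\xi=\e^{\tau-\pi\sqrt k},\qquad w=\frac{1-\xi}{1+\xi},\qquad x=\delta(1-w).
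\]
Let $w_j$ and $x_j$ correspond to $\tau_j=\pi\sqrt j$, $j=1,\dots,k$. Let
$E_1$ be the span of the vectors $D\tilde F(x_j,y)$, and let $v\perp E_1$ be a
unit vector. The function $\sum_j\langle v,f_j(y)\rangle w^j$ has norm at most
one in the Hardy space $H^2$ and vanishes at $w_1,\dots,w_k$. Division by the
Blaschke product $\mathcal B$ with these zeros preserves the norm. So the
function is bounded at $w$ by $(1-w^2)^{-1/2}|\mathcal B(w)|$, where
\[
|\mathcal B(w)|=\prod_{j=1}^k\Big|\frac{w-w_j}{1-ww_j}\Big|
=\prod_{j=1}^k\tanh\frac{|\tau-\tau_j|}2\le1.
\]
As $1-w\le2\xi$, we obtain
$|\langle v,D\tilde F(x,y)\rangle|\le2(\xi|\mathcal B(w)|)^{1-1/n}$. If
$x\le n^{-13}$, then $\xi\le1/n$, and Lemma \ref{LA}$(i)$ gives
$\xi|\mathcal B(w)|\le n^C\e^{-\pi\sqrt k}$. Hence
\begin{equation}\label{E47}
\operatorname{dist}(D\tilde F(x,y),E_1)\le n^C\e^{-\pi\sqrt k},
\qquad0\le x\le n^{-13}.
\end{equation}

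\subsection{Maturities above $n^{-13}$}
Now take $\varrho=\rho'$, so that $\|B'\|\le C\sqrt n$. Let $p=\sqrt n$,
$|\vartheta|\le p^{-1/2}$ and $w(r)=\tilde F(r(1+i\vartheta))$. Write
$\bar wDw=|w|(\eta_1+i\eta_2)$ with real vectors $\eta_1,\eta_2$. Testing the
equation with $w|w|^{p-2}$ gives
\begin{equation}\label{E48}
\frac1p\frac{\d}{\d r}\int|w|^p\rho'\d y=\int|w|^{p-2}\Theta_p\,\rho'\d y,
\end{equation}
where
\begin{align*}
\Theta_p={}&-\tfrac12\big[(p-1)\langle Q\eta_1,\eta_1\rangle
+\langle Q\eta_2,\eta_2\rangle
-\vartheta(p-2)\langle Q\eta_1,\eta_2\rangle\big]\\
&+|w|\langle B',\eta_1-\vartheta\eta_2\rangle-\tilde\varphi|w|^2.
\end{align*}
Since $|\vartheta|(p-2)\le\sqrt{p-1}$, we have
\begin{align*}
\Theta_p&\le-C^{-1}(p\|\eta_1\|^2+\|\eta_2\|^2)
+C\sqrt n\,|w|\big(\|\eta_1\|+p^{-1/2}\|\eta_2\|+|w|\big)\\
&\le C(n/p+\sqrt n)|w|^2\le C\sqrt n\,|w|^2.
\end{align*}
Therefore $\|w(r)\|_{L^p(\rho')}\le\e^{C\sqrt n\,r}$.

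To justify this calculation, test with
$w(|w|\wedge\ell)^{p-2}\in W^{1,2}(\rho')$ instead. On the left of \eqref{E48}
the function $|w|^p/p$ becomes $\int_0^{|w|}u(u\wedge\ell)^{p-2}\d u$. On the
right the integrand changes only on $\{|w|>\ell\}$, where it becomes
$\ell^{p-2}\Theta_2\le Cn\ell^{p-2}|w|^2$. The Gronwall lemma first shows that
$\|w(r)\|_{L^p(\rho')}$ is locally bounded in $r$. Then the contribution of
$\{|w|>\ell\}$ to the integrated inequality tends to zero as $\ell\to\infty$,
and the stated bound follows.

We return to $\rho$ by \eqref{E41}. On the set
$|\operatorname{Im}\zeta|\le n^{-1/4}\operatorname{Re}\zeta$,
$\operatorname{Re}\zeta\le2T^*$,
\[
\|\tilde F(\zeta)\|_{L^2(\rho)}\le\|\tilde F(\zeta)\|_{L^p(\rho)}
\le n^{6n/p}\e^{C\sqrt n}\le n^{C\sqrt n}.
\]
Let $x_0\in[n^{-13},T^*]$ and $r=x_0n^{-1/4}/8$. The disc $|\zeta-x_0|\le4r$
lies in this set. The Cauchy estimate for
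$\partial_\zeta\tilde F=\mathcal L\tilde F$, together with \eqref{E43}, gives
$\|D\tilde F(\zeta)\|_{L^2(\rho)}\le n^{C\sqrt n}$ for $|\zeta-x_0|\le3r$. So
the Taylor coefficients $F_j\in L^2(\rho;\R^n)$ of $D\tilde F$ at $x_0$
satisfy
\[
\Big\|\sum_{j\ge j_0}\|F_j(\cdot)\|\,r^j\Big\|_{L^2(\rho)}
\le n^{C\sqrt n}3^{-j_0}\le n^{-2\sqrt n}
\]
for some $j_0\le C\sqrt n\log n$. Outside a set of $\rho$-measure
$n^{-2\sqrt n}$, all the vectors $D\tilde F(x,y)$, $x\in[x_0-r,x_0]$, are thus
within $n^{-\sqrt n}$ of the span of $F_j(y)$, $j<j_0$. As before, we pass
from rational $x$ to all $x$ by continuity.

The interval $[n^{-13},T^*]$ is covered by $Cn^{1/4}\log n$ such intervals.
Hence, outside a set of $\rho$-measure $1/n$, there is a subspace $E_2$ of
dimension at most $r_n\le Cn^{3/4}\log^2n$ such that
\begin{equation}\label{E49}
\operatorname{dist}(D\tilde F(x,y),E_2)\le n^{-\sqrt n},
\qquad n^{-13}\le x\le T^*.
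\end{equation}

\subsection{Conclusion}
By Lemma \ref{L2}, the estimates \eqref{E42}, \eqref{E47} and \eqref{E49} all
hold outside a set of $\nu$-measure $C/n$. Take $E=\Sigma(y)^\top(E_1+E_2)$
and recall that $s=\Sigma^\top DF/F$. Division by $F$ costs a factor $2$ in
\eqref{E47} and a factor $\e^{C\sqrt n}$ in \eqref{E49}. Since
$\e^{C\sqrt n}(n^{-\sqrt n}+\e^{-n/4})\le\e^{-\pi\sqrt n}$, we get
$\operatorname{dist}(s(x,y),E)\le n^C\e^{-\pi\sqrt k}$ for all $x\le T^*$.
\qed

\section{Proofs of Theorems \ref{T1}$(i)$ and \ref{T2}$(i)$}\label{S5}

If $P$ is an orthogonal projection of rank $l$, then under $\d\lambda$ the
variable $\|P\lambda\|^2$ has mean $l/n$ and variance at most $2l/n^2$. Under
$\mathbf P^*$ the vector $\lambda$ is independent of $(t,Y)$, so this applies
to projections which depend on $(t,Y(t))$.

\begin{proof}[Proof of Theorem \ref{T1}$(i)$]
Let $k=n-r_n-\lceil8\sqrt n\rceil-1$, and let $E(y)$ be an optimal subspace
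for $d_{k+r_n}(y)$. Let $P(t,y)$ be the projection onto the orthogonal
complement of $E(y)+\R h_1(t,y)$. Its rank is at least $8\sqrt n$. With $R$
and $Z$ from Lemma \ref{L3} for $\theta=1$, we have
$\widehat A_\lambda=q\lambda+h_1+Z/R$.

By the Chebyshev inequality, \eqref{E34}, Lemma \ref{L3} and Theorem \ref{T3},
the inequalities
\[
\|P\lambda\|\ge2n^{-1/4},\qquad\|Z/R\|\le n^{-1/4},\qquad
d_{k+r_n}\le n^C\e^{-\pi\sqrt k}
\]
hold at $(t,Y(t))$ outside an event of $\mathbf P^*$-probability $Cn^{-1/2}$.
When they hold, every solution $\psi$ of \eqref{E11} satisfies
\[
n^{-1/4}\le\|P\widehat A_\lambda\|=\|PA(\psi)\|
\le n^C\e^{-\pi\sqrt k}\,\|\psi\|_{\Var}.
\]
It remains to use $\sqrt k\ge\sqrt n-(n-k)/\sqrt n$ and \eqref{E31}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}$(i)$]
Let $k=\lceil(\theta\sqrt n+C_1\log n)^2\rceil$, with $C_1$ so large that the
threshold $n^C\e^{-\pi\sqrt k}$ of Theorem \ref{T3} is at most $1/(nK)$. If
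$k+r_n<n$ and $d_{k+r_n}(Y(t))\le1/(nK)$, let $\Pi_t$ be the projection onto
an optimal subspace. Otherwise let $\Pi_t=I$. Then for every strategy with
leverage at most $K$,
\begin{equation}\label{E51}
\|(I-\Pi_t)A(\psi_t)(Y(t))\|\le1/n.
\end{equation}
Put $\varepsilon_n=n^{-1/4}\log^2n$. By Theorem \ref{T3},
\begin{equation}\label{E52}
\mathbf P^*\big(\operatorname{rank}\Pi_t>n(\theta^2+C\varepsilon_n)\big)
\le C/n.
\end{equation}

Define $\Gamma$ by
$\d\Gamma/\Gamma=-\varphi(Y)\d t-\langle\Pi_t\lambda,\d W\rangle$,
$\Gamma(0)=1$. Under $\PP^\lambda$ the drift of $\Gamma z$ is
$\Gamma z[\langle(I-\Pi_t)A(\psi_t),\lambda\rangle-c]$. By \eqref{E51} and the
Fatou lemma,
\[
\E^\lambda\Big[\int_0^T\Gamma cz\,\d t+\Gamma(T)z(T)\Big]\le\e^{T/n}.
\]
Let $X(t)$ be the product of $\e^{-q\gamma t}\Gamma(t)^{-\alpha q}$ and the
density process of $\PP^\lambda$ with respect to $\PP^*$. The H\"older
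inequality gives
\begin{equation}\label{E53}
\alpha V_\lambda^K\le\e^{\alpha T/n}
\Big(\int_{[0,T]}\E^*X(u)\,m(\d u)\Big)^{1-\alpha}.
\end{equation}

By the It\^o formula,
$\d X/X=g_{\|\Pi_t\lambda\|}(Y)\d t
+\langle\lambda+\alpha q\Pi_t\lambda,\d W^*\rangle$. Hence the process
$S(t)=X(t)\overline G_\theta(t,Y(t))$ satisfies
\[
\d S+a^qX\d t=S\Delta_t\d t
+S\langle\lambda+\alpha q\Pi_t\lambda+h_\theta,\d W^*\rangle,
\]
where
\[
\Delta_t=\tfrac12\alpha q^2(\|\Pi_t\lambda\|^2-\theta^2)
+\langle\lambda,(I+\alpha q\Pi_t)h_\theta\rangle.
\]
The coefficients on the right are bounded and $a^qX\ge0$, so
$\E^*S(t)^2\le CS(0)^2$. Taking expectations, we obtain
\[
\int_{[0,T]}\E^*X(u)\,m(\d u)\le\overline G_\theta(0,0)(1+C\chi_\lambda),
\qquad\chi_\lambda^2=\E^*\int_0^T(\Delta_t^+)^2\d t.
\]
By \eqref{E52} and the moment formulae on the sphere,
$\int\chi_\lambda^2\d\lambda\le C(\varepsilon_n^2+1/n)$. Now \eqref{E53} and
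\eqref{E34} give
\[
V_\lambda^K/V_{\theta\lambda}\le1+C\big(1/n+\chi_\lambda+|R(0,0)-1|\big),
\]
and Lemma \ref{L3} completes the proof.
\end{proof}

\section{Extremal example}\label{S6}

Let $N$ be the least even positive integer with $N^2\ge n\e^{\pi\sqrt n}$. For
$1\le j\le n$ set
\[
\mu_j=n\,\e^{\pi(\sqrt n-\sqrt j)},\qquad\mu_{n+j}=N^2\mu_j.
\]
Let $\omega_j=\sqrt{2\mu_j}$ for $j\le2n$. For vectors in $\R^n$ we use the
convention $y_{n+j}=y_j$. The function
\[
u(x,y)=1+\frac1{n^2}\sum_{j=1}^{2n}
\frac{\e^{-\mu_jx}\sin(\omega_jy_j)}{\mu_j\omega_j}
\]
solves the heat equation $\partial_xu=\frac12\Delta u$. With $u_0=u(0,\cdot)$,
our model is
\[
\Sigma=I,\qquad B=D\log u_0,\qquad\varphi=1-\frac{\Delta u_0}{2u_0}.
\]
The functions $u-1$, $Du_0$, $D^2u_0$, $\Delta u_0$ and $D\Delta u_0$ are
uniformly $O(1/n)$, so Hypotheses \ref{H1} and \ref{H2} hold. The bounded
function $\e^{-x}u/u_0$ solves the pricing equation, and therefore
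\[
F=\e^{-x}u/u_0,\qquad s=D\log u-D\log u_0.
\]
The set $\mathcal C(y)=\{A(\psi)(y):\|\psi\|_{\Var}\le1\}$ is compact, convex
and symmetric. Its support function is
$H(v,y)=\max_{x\le T^*}|\langle v,s(x,y)\rangle|$.

For $1\le l\le n$ let $J_l$ consist of the numbers
$j(i)=\lceil(\sqrt i+\sqrt n-\sqrt l)^2\rceil$, $i=1,\dots,l$. The expression
under the ceiling grows by at least one at each step, so these are $l$
distinct elements of $\{1,\dots,n\}$.

\begin{lemma}\label{L4}
Let $v\in\R^n$ be supported in $J_l$. If $l<n$, assume also that
$\langle v,B(y)\rangle=0$. Then for $j\in J_l$,
\[
|v_j|\big(|\cos(\omega_jy_j)|+N^{-2}|\cos(N\omega_jy_j)|\big)
\le n^C\e^{\pi\sqrt l}H(v,y).
\]
\end{lemma}

\begin{proof}
We have
$f(x):=u(x,y)\langle v,s(x,y)\rangle=\sum_{j=0}^{2n}\beta_j\e^{-\mu_jx}$,
where $\mu_0=0$, $\beta_0=-\langle v,B(y)\rangle$ and
\begin{equation}\label{E61}
n^2\mu_j\beta_j=v_j\cos(\omega_jy_j)+\beta_0\sin(\omega_jy_j)/\omega_j,
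\qquad j\ge1.
\end{equation}
Only indices from $J=\{0\}\cup J_l\cup(n+J_l)$ occur. Let $\|f\|_\infty$ be
the supremum of $|f|$ on $[0,\infty)$. Clearly $|\beta_0|\le\|f\|_\infty$.

For distinct positive numbers $\nu_i$, the distance in $L^2(0,\infty)$ from
$\e^{-\nu_jx}$ to the span of the other $\e^{-\nu_ix}$ equals
$(2\nu_j)^{-1/2}\prod_{i\ne j}|\nu_i-\nu_j|/(\nu_i+\nu_j)$, see
\cite[Section 4.2]{BE}. Fix $j\in J\setminus\{0\}$ and apply this to
$\e^{-\mu_jx/n}f(x)$, that is, with $\nu_i=\mu_i+\mu_j/n$. We get
\[
|\beta_j|\le\sqrt{n+1}\,\Big(1+\frac2n\Big)^{2n}\|f\|_\infty
\prod_{i\in J\setminus\{j\}}\frac{\mu_i+\mu_j}{|\mu_i-\mu_j|}.
\]
An exponent indexed by $n+J_l$ is at least $n$ times any exponent indexed by
$J_l$. So the factors which mix the two families have product at most $C$.

For the remaining factors write $\mu_{j(i)}=n\e^{\pi\sqrt l-\tau_i}$, where
$\tau_i=\pi(\sqrt{j(i)}-\sqrt n+\sqrt l)$. Then
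$\pi\sqrt i\le\tau_i\le\pi\sqrt{i+1}$ and $\tau_{i+1}-\tau_i\ge1/n$. Within
either family the factors are $\coth(|\tau_i-\tau_{i'}|/2)$. Lemma
\ref{LA}$(ii)$ gives
\begin{equation}\label{E62}
|\beta_{j(i)}|+|\beta_{n+j(i)}|\le n^C\e^{\tau_i}\|f\|_\infty.
\end{equation}
Since $\mu_j\ge n$ for $j\ge1$, it follows that for $x\ge T^*$,
\[
|f(x)-f(T^*)|\le n^C\e^{\pi\sqrt n-nT^*}\|f\|_\infty\le\tfrac12\|f\|_\infty.
\]
Thus $\|f\|_\infty\le2\max_{[0,T^*]}|f|\le4H(v,y)$. Now insert \eqref{E62}
into \eqref{E61}.
\end{proof}

Let $\mathcal O$ be the set of $y$ such that $|\cos(\omega_jy_j)|\ge n^{-3}$
for all $j\le n$. For $t\ge1/n$ the variable $\omega_jW_j(t)$ has variance at
least $2$, so its density modulo $\pi$ is bounded by $C$. Hence
$W(t)\notin\mathcal O$ with probability at most $Cn^{-2}$. Under $\PP^\lambda$
the factor is a Wiener process with drift bounded by $2$. By the Girsanov
theorem and the Schwarz inequality,
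\begin{equation}\label{E63}
\mathbf P(Y(t)\notin\mathcal O)\le C/n.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}$(ii)$]
Use Lemma \ref{L4} with $l=n$. For $y\in\mathcal O$ it gives
$H(v,y)\ge n^{-C}\e^{-\pi\sqrt n}\|v\|$. Since $N$ is even,
$|\cos\phi|\le1/(2N)$ implies $|\cos N\phi|\ge1/2$. So for every $y$ we have
$H(v,y)\ge n^{-C}\e^{-2\pi\sqrt n}\|v\|$.

If $H(v,y)\ge r\|v\|$ for all $v$, then $\mathcal C(y)$ contains the ball of
radius $r$. The mass of a measure can be corrected by a multiple of $\delta_0$
without changing $A(\psi)$. Hence $K_\lambda\le1+2\|\widehat A_\lambda\|/r$,
and both bounds follow from \eqref{E34} and \eqref{E63}. In particular,
\eqref{E11} has a measurable family of solutions with bounded total variation.
Together with \eqref{E34}, this verifies Hypothesis 4 of \cite{PZ}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}$(ii)$]
Let $l=\lfloor\theta^2n-n^{2/3}\rfloor$ and $y\in\mathcal O$. By Lemma
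\ref{L4}, $H(v,y)\ge n^{-C}\e^{-\pi\sqrt l}\|v\|$ on a subspace of dimension
$l-1$. By the John theorem, $\mathcal C(y)$ lies between a centred ellipsoid
and its dilation by $\sqrt n$. By the min-max principle, $l-1$ semi-axes of
this ellipsoid are at least $n^{-C}\e^{-\pi\sqrt l}$. Let $\Pi(y)$ be the
projection onto their span, and put $\Pi(y)=0$ off $\mathcal O$. For large $n$
we have $n^C\e^{\pi\sqrt l}\le K$. So there are portfolios of leverage at most
$K$ with $A(\psi_t)=q\Pi(Y(t))\lambda$.

Let $c$ be the optimal consumption rate in the Merton problem with interest
rate $1$ and Sharpe ratio $\theta$. It is deterministic and bounded. For the
strategy $(\psi,c)$, the process $z(t)^\alpha$ equals
\[
\exp\int_0^t\Big[\alpha(\varphi(Y)-c)+\tfrac12\alpha q\|\Pi(Y)\lambda\|^2\Big]
\d r
\]
times an exponential $\PP^\lambda$-martingale with volatility at most $q$. Now
$\varphi\to1$ uniformly, and $\|\Pi(Y(t))\lambda\|^2\to\theta^2$ in
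$\mathbf P$-probability, by \eqref{E31} and \eqref{E63}. All integrands are
bounded. Therefore $J_\lambda(\psi,c)$ converges in $L^1(\d\lambda)$ to the
value of that Merton problem. By the Feynman--Kac formula,
$V_{\theta\lambda}$ converges uniformly to the same positive number. Together
with part $(i)$, this proves the claim.
\end{proof}

\section{Affine factor models}\label{S7}

\begin{example}\textbf{(Gaussian models)}\label{Ex1}
Under Hypotheses \ref{H1} and \ref{H2}, let $\Sigma$ be constant,
$B(y)=B_1+B_2y$ and $\varphi(y)=\varphi_1+\langle\varphi_2,y\rangle$. Then
\[
s(x)=-\Sigma^\top\int_0^x\e^{rB_2^\top}\varphi_2\,\d r.
\]
The Taylor formula gives $d_k\le C^{k+1}/(k+1)!$. With this bound in place of
Theorem \ref{T3}, the proof of Theorem \ref{T1}$(i)$ yields
$\log K_\lambda\ge n\log n-Cn$ with $\mathbf P$-probability tending to one. So
Gaussian models are far from extremal in our class.
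\end{example}

\begin{example}\textbf{(Exceptional directions)}
In Example \ref{Ex1} let $T\le T^*$. Then $\Sigma^\top D\log G_\lambda$ is
$-\alpha q$ times an average of the vectors $s(x)$, $x\le T-t$. This is the
coupon bond hedge of Munk and S{\o}rensen \cite{MS}. If $s(x_0)\ne0$ and
$\lambda=s(x_0)/\|s(x_0)\|$, then $K_\lambda\le1+2\alpha q+2q/\|s(x_0)\|$.
Thus the lower bound cannot hold for every direction of $\lambda$.
\end{example}

\begin{example}\textbf{(Time-dependent loadings)}
The affine specification of \cite[Section 7]{PZ} includes $B=0$, $\Sigma=I$
and $\varphi(t,y)=n^{-1/2}\sum_jy_j\cos(2\pi jt/T^*)$. At time $t$ the measure
$\sin(2\pi j(t+x)/T^*)\d x$ has mass zero, and its volatility is
$-(T^*)^2/(4\pi j\sqrt n)$ times the $j$th basis vector. These densities are
orthogonal, and $\|\widehat A_\lambda\|\le C$ for $\|\lambda\|\le1$. Hence
$K_\lambda\le Cn^{3/2}$, so time-homogeneity cannot be dropped. On the other
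hand, a deterministic shift of the short rate, as in the G2++ model, does not
change $s$ and so does not affect Theorem \ref{T3}.
\end{example}

\begin{remark}
Our results are asymptotic in $n$, and the constants give no information about
models with two or three factors. We have not determined the second-order term
in Theorem \ref{T1}, which lies between $-Cn^{1/4}\log^2n$ and $C\log n$.
\end{remark}

\appendix
\section{An estimate for Blaschke products}\label{App}

Part $(i)$ below is a weak form of an estimate of Ganelius \cite{Gan}. We
include a proof which gives both parts.

\begin{lemma}\label{LA}
Let $k\le n$. Let $\tau_1,\dots,\tau_k$ satisfy
$\pi\sqrt j\le\tau_j\le\pi\sqrt{j+1}$ and $\tau_{j+1}-\tau_j\ge1/n$. Then
\begin{itemize}
\item[$(i)$] $\prod_{j\le k}\tanh(|\tau-\tau_j|/2)\le n^C\e^{-\tau}$ for
$\tau\le\pi\sqrt k-\log n$,
\item[$(ii)$] $\prod_{i\ne j}\coth(|\tau_j-\tau_i|/2)\le n^C\e^{\tau_j}$ for
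$j\le k$.
\end{itemize}
\end{lemma}

\begin{proof}
Let
\[
\Psi(r)=\log\coth(|r|/2)=2\sum_{i=1,3,5,\dots}\e^{-i|r|}/i,
\]
so that $\int_\R\Psi=\pi^2/2$. The function $\Psi_n=\min\{\Psi,\Psi(1/n)\}$
has total variation $O(\log n)$, and $\int(\Psi-\Psi_n)=O(1/n)$. Put
$\tau_j=\pi\sqrt j$ for $j>k$. The number of $j$ with $\tau_j\le r$ differs
from $(r^+)^2/\pi^2$ by at most $2$. Integrating by parts, we get for
$0\le\tau\le\pi\sqrt{n+1}$,
\[
\sum_{j\ge1}\Psi_n(\tau-\tau_j)
=\frac2{\pi^2}\int_\R\Psi_n(\tau-r)\,r^+\d r+O(\log n)=\tau+O(\log n).
\]
The last step uses $|r^+-\tau|\le|r-\tau|$ and $\int|r|\Psi(r)\d r<\infty$.

Since $\Psi(\tau_j-\tau_i)=\Psi_n(\tau_j-\tau_i)$ for distinct $i,j\le k$,
this proves $(ii)$. Part $(i)$ is trivial for $\tau<0$. For
$0\le\tau\le\pi\sqrt k-\log n$, the terms with $j>k$ add up to at most
$Cn^{-1}\sum_{j>k}\e^{\pi(\sqrt k-\sqrt j)}\le C$. As $\Psi\ge\Psi_n$, we
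obtain $\sum_{j\le k}\Psi(\tau-\tau_j)\ge\tau-C\log n$.
\end{proof}

\end{document}
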